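\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}

\title{Exact conditions for recovering the space of tokens from structured prompts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robinson, Dey, and Kushner showed that generic measurements of the responses of a generic large language model (LLM) reveal its token subspace, provided that the responses are long enough and yet no longer than the context window. This article removes the upper bound on the response and gives conditions that are both necessary and sufficient, for prompts in which any number of tokens vary. For single-token queries, a context window of three tokens is always enough. The measurement may be fixed in advance, and may be as little as the probability of one token. When the token subspace has less than half the latent dimension, we also prove recovery for almost every choice of weights in a fixed transformer architecture, such as that of {\tt Llemma-7B}.
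\end{abstract}

\section{Introduction}

The tokens of a large language model (LLM) are stored as points of a latent space $X$. They can be regarded as a sample from a subspace $T\subseteq X$, called the \emph{token subspace}. Measurements on open models suggest that $T$ is a stratified space, and not a manifold \cite{structure}.

Robinson, Dey, and Kushner \cite{RDK} proposed to recover $T$ from the outside. They model the LLM by a smooth function $f:X^n\to X$ that produces the next point from a window of $n$ points. They prompt it with a fixed prefix followed by one token, and record a measurement $g:X\to Y$ of each of the first $m$ points of the response. Write $N=\dim X$ and $\ell=\dim Y$, and suppose that $T$ lies in a \emph{bounding manifold} of dimension $d$. Their Theorem~1 states that if
\begin{equation}\label{eq:old}
  2d<m\min\{\ell,N\}\le n\min\{\ell,N\},
\end{equation}
then for generic $g$, and then for generic $f$, the record is an injective immersion of the bounding manifold.

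That theorem has three limitations. First, \eqref{eq:old} forbids responses longer than the window, so nothing can be concluded when $n\ell\le 2d$, however long one listens. Second, $g$ has to be generic, while the measurements one can actually take are very special functions. Third, a generic set of smooth functions need not contain a single transformer. This article addresses all three.

\subsection{Contributions}

Our main result, Theorem~\ref{thm:main}, determines exactly when generic recovery is possible. In the setting of \cite{RDK}, it shows that \eqref{eq:old} can be replaced by
\begin{equation}\label{eq:new}
  2d<m\min\{\ell,N\}\qquad\text{and}\qquad 2d<nN,
\end{equation}
and that both inequalities are necessary (Corollary~\ref{cor:generic}). Since $d\le N$, the second is automatic for $n\ge3$. For instance, with a window of three tokens and a scalar measurement, \eqref{eq:old} reaches only curves, whereas \eqref{eq:new} reaches the whole latent space.

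Theorem~\ref{thm:main} also gives the exact criterion when several tokens of the prompt vary at once. It applies to every measurement that satisfies an explicit condition, which we verify for token probabilities. Theorem~\ref{thm:weights} replaces the generic function $f$ by almost every transformer of a fixed architecture, for single-token queries with $2d<N$, at no cost in the length of the response. Theorem~\ref{thm:rough} dispenses with the bounding manifold and with the smoothness of $g$.

\subsection{Related work}

The closest results are Theorem~1 of \cite{RDK}, whose model and notation we adopt, and Theorem~2 of Robinson, Dey, and Chiang \cite{RDC}, which concerns prompts that fill the window. Both assume $m\le n$, and both offer only sufficient conditions. Our proofs use neither. Section~\ref{sec:results} shows that the second needs an additional hypothesis in the present model.

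These results descend from the delay embedding theorem of Takens \cite{Takens}. Sauer, Yorke, and Casdagli \cite{SYC} proved a version for almost every polynomial perturbation of the measurement, and for sets of small box dimension. Navarrete and Viswanath \cite{NV} fixed the measurement to be a coordinate and perturbed a diffeomorphism of $\R^d$ instead, using $4d+2$ delays. From \cite{SYC,NV} we borrow polynomial perturbations, dimension counting, and the separate treatment of overlapping orbits. The difficulty particular to our setting is that the dynamics are not invertible and only the newest entry of the window can be perturbed. Two prompts can therefore merge, and the point is to decide when this can be avoided.

For transformers with random weights, almost sure injectivity on finite or countable sets of prompts was proved by Sutter et al.\ \cite{Sutter} and Nikolaou et al.\ \cite{Nikolaou}. Those results concern hidden states in one forward pass. Theorem~\ref{thm:weights} concerns a continuum of prompts, seen through as little as one number in each of many passes that share their weights. The idea that every analytic neuron contributes one independent equation, which we use in its proof, comes from the finite witness theorem of Amir et al.\ \cite{Amir}.

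\section{Preliminaries}

Manifolds are smooth, second countable, of constant dimension, and without boundary. Submanifolds are embedded. We assume $N,\ell,m,n\ge1$. Spaces of smooth functions carry the Whitney $C^\infty$ topology. A set is \emph{residual} if it contains a countable intersection of open dense sets; in these spaces residual sets are dense \cite[Ch.~II, \S3]{GG}.

\begin{definition}[\cite{RDK}]\label{def:model}
The \emph{shift} of a smooth function $f:X^n\to X$ is
\[
 (\sigma f)(x_1,\dots,x_n):=(x_2,\dots,x_n,f(x_1,\dots,x_n)).
\]
A \emph{prompt} $z\in X^n$ generates \emph{windows} $w_0:=z$, $w_t:=(\sigma f)(w_{t-1})$, and \emph{response tokens} $y_t:=f(w_{t-1})$. For $g:X\to Y$, put
\[
 \A_m(f,g)(z):=(g(y_1),\dots,g(y_m))\in Y^m.
\]
\end{definition}

Thus $w_t$ consists of the last $n$ entries of the string $(z,y_1,\dots,y_t)$. We write $w_t'$ and $y_t'$ for the windows and response tokens of a second prompt $z'$.

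\begin{definition}
A \emph{template} is a product $Z=Z_1\times\dots\times Z_n$ of nonempty submanifolds of $X$. Slot $k$ is \emph{variable} if $Z_k$ has more than one point, and we require at least one variable slot. Put
\[
 d_k:=\dim Z_k,\qquad D_k:=d_1+\dots+d_k,\qquad d:=D_n=\dim Z.
\]
The template is \emph{single-token} if only slot $n$ is variable.
\end{definition}

The queries of \cite{RDK} form a single-token template. The next definition takes the place of their genericity assumption on $g$. We say that a subset of a manifold has \emph{codimension at least $c$} if it is covered by countably many submanifolds of codimension at least $c$.

\begin{definition}
Let $\rho$ be a positive integer. A smooth function $g:X\to Y$ has \emph{resolution $\rho$} if
\begin{itemize}
\item[(R1)] for each $k\ge2$, the set $\Delta_k(g):=\{(x_1,\dots,x_k):g(x_1)=\dots=g(x_k)\}$ has codimension at least $(k-1)\rho$ in $X^k$, and
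\item[(R2)] the set $\ker dg$ has codimension at least $\rho$ in the tangent bundle $TX$.
\end{itemize}
\end{definition}

A submersion has resolution $\ell$, and an injective immersion has resolution $N$. The following examples may have singularities.

\begin{proposition}[proven in the Appendix]\label{prop:examples}\leavevmode
\begin{itemize}
\item[(a)] A residual set of $g\in C^\infty(X,Y)$ has resolution $\min\{\ell,N\}$.
\item[(b)] Every nonconstant real analytic $g:\R^N\to\R$ has resolution $1$.
\item[(c)] Let $2\ell\le N+1$. Suppose that $e_1,\dots,e_V$ affinely span $\R^N$, and that any $\ell$ of them are affinely independent. Define token probabilities by $p_i(x):=\exp(e_i\cdot x)/\sum_j\exp(e_j\cdot x)$. Then the list of probabilities of any $\ell$ prescribed tokens has resolution $\ell$, and the sorted list of the $\ell$ largest probabilities satisfies (R1).
\end{itemize}
\end{proposition}

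To describe a transformer, we follow the state at the last position of the window as it passes through the sublayers.

\begin{definition}\label{def:transformer}
Let $X=\R^N$. A \emph{neuron} is a function $\phi(\alpha,x)$ of $x\in\R^N$ and of weights $\alpha=(a,b)$ that has one of two forms:
\begin{itemize}
\item \emph{plain}: $s(a\cdot x+b)$, where $s:\R\to\R$ is real analytic and not a polynomial;
\item \emph{gated}: $s(a\cdot x)\,(b\cdot x)$, where $s(t)=t/(1+e^{-t})$.
\end{itemize}
A \emph{transformer family of width $W$} is a family of functions $f_\theta:X^n\to X$ given by
\begin{align*}
 h_0(w)&:=\text{the last entry of }w,\\
 h_j(w)&:=h_{j-1}(w)+B_j\,\psi_j(w;B_1,\dots,B_{j-1}),\qquad 1\le j\le J,\\
 f_\theta(w)&:=h_J(w)+C\,\Phi(\nu(h_J(w))),\qquad \Phi(x):=\bigl(\phi(\alpha_q,x)\bigr)_{q=1}^W.
\end{align*}
The $\psi_j$ are arbitrary fixed smooth vector-valued functions, and $\nu$ is a fixed odd diffeomorphism of $\R^N$ onto an open subset of $\R^N$. The parameter $\theta$ consists of the matrices $B_1,\dots,B_J,C$ and the weights $\alpha_1,\dots,\alpha_W$.
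\end{definition}

Transformers of the LLaMA type \cite{llama}, including {\tt Llemma-7B} \cite{llemma}, have this form. There $\psi_j$ lists the outputs of the attention heads or of the hidden neurons in sublayer $j$, and $B_j$ is the output matrix of that sublayer. The last line is the final feed-forward sublayer. Its normalization is $\nu(x)=\Gamma x/\sqrt{\varepsilon+|x|^2/N}$ with $\varepsilon>0$, where we assume that the gain matrix $\Gamma$ is invertible. All other weights, including queries, keys, and values, are absorbed in the $\psi_j$ and may be frozen at any values. The normalization that precedes the output probabilities is counted as part of $g$. Being a diffeomorphism onto an open set, it does not affect Proposition~\ref{prop:examples}(c).

\section{Methods}

As in Algorithm~1 of \cite{RDK}, the coordinates assigned to a prompt $z$ are the measurements $\A_m(f,g)(z)$. We let $z$ range over any template, and we keep recording after the prompt has left the window. The only demand on the window turns out to be
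\begin{equation}\label{eq:W}\tag{W}
  d+D_k<kN\qquad\text{for every variable slot }k.
\end{equation}
To see its origin, consider the pairs of prompts that agree after slot $k$. They form a manifold of dimension $d+D_k$. After $k$ steps the entries in which they differ have been discarded, so the difference survives only if it was written into the $kN$ coordinates of $y_1,\dots,y_k$. What matters here is the size $N$ of a latent token, and not the size $\ell$ of a measurement.

\begin{theorem}[proven in the Appendix]\label{thm:main}
Let $Z\subseteq X^n$ be a template and let $g:X\to Y$ be smooth.
\begin{itemize}
\item[(a)] Suppose that \eqref{eq:W} holds, that $g$ has resolution $\rho$, and that $2d<m\rho$. Then $\A_m(f,g)|_Z$ is an injective immersion for a residual set of $f\in C^\infty(X^n,X)$. If $Z$ is compact, it is therefore an embedding.
\item[(b)] Suppose that \eqref{eq:W} fails, or that $2d\ge mr$, where $r$ is the largest rank attained by $dg$. Then $\A_m(f,g)|_Z$ fails to be injective for a nonempty open set of $f$. When \eqref{eq:W} fails, one open set serves for all $g$ and all $m$.
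\end{itemize}
\end{theorem}

The two parts are complementary whenever $\rho=r$, as is the case for all the smooth measurements in Proposition~\ref{prop:examples}.

\begin{corollary}\label{cor:generic}
For any template $Z$, the following are equivalent.
\begin{itemize}
\item[(i)] Condition \eqref{eq:W} holds and $2d<m\min\{\ell,N\}$.
\item[(ii)] For every $g$ in a residual set, $\A_m(f,g)|_Z$ is an injective immersion for a residual set of $f$.
\end{itemize}
When they hold, (ii) also holds with $f$ chosen first and $g$ second. For a single-token template, (i) is \eqref{eq:new}.
\end{corollary}

Since \eqref{eq:old} implies \eqref{eq:new}, this contains Theorem~1 of \cite{RDK}. The next result leaves the space of all smooth functions for the finite dimensional space of weights.

\begin{theorem}[proven in the Appendix]\label{thm:weights}
Let $f_\theta$ be a transformer family of width $W$, with any depth and any window length. Let $Z$ be a single-token template with $0\notin Z_n$, and let $g$ have resolution $\rho$. If
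\[
 2d<m\rho,\qquad 2d<N,\qquad W\ge4d+2,
\]
then $\A_m(f_\theta,g)|_Z$ is an injective immersion for Lebesgue almost every $\theta$.
\end{theorem}

The third inequality follows from the second when $W\ge2N$. Starting from any trained value of $\theta$, an arbitrarily small Gaussian perturbation thus gives an injective immersion with probability one.

Finally, the token subspace need not be a manifold, and sorting probabilities is not a smooth operation. Neither prevents recovery of the topology.

\begin{theorem}[proven in the Appendix]\label{thm:rough}
Allow the $Z_k$ to be arbitrary nonempty compact subsets of $X$, with $d_k$ the upper box dimension of $Z_k$ and $d:=D_n$. Allow $g$ to be any continuous function that satisfies (R1). Then Theorems~\ref{thm:main}(a) and~\ref{thm:weights} hold with ``injective immersion'' replaced by ``homeomorphism onto its image.''
\end{theorem}

\section{Results}\label{sec:results}

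We work out what the theorems say for the dimensions of {\tt Llemma-7B}, namely $N=n=4096$ and $W=11008$. These are calculations; we report no new experiments. In \cite{RDK}, the strata of $T$ are taken to have dimension at most $14$, and the bounding manifold to have dimension $28$. Table~\ref{tab} lists sufficient response lengths for single-token queries, assuming that the output vectors are in general position as in Proposition~\ref{prop:examples}(c).

\begin{table}[ht]
\centering
\caption{Sufficient response lengths for single-token queries}\label{tab}
\begin{tabular}{|l|r|l|r|l|}
\hline
Set recovered & $d$ & Probabilities per position & $m$ & Theorems\\
\hline\hline
Bounding manifold & 28 & one prescribed & 57 & \ref{thm:main}, \ref{thm:weights}\\
Bounding manifold & 28 & three prescribed & 19 & \ref{thm:main}, \ref{thm:weights}\\
$T$ itself & 14 & three largest & 10 & \ref{thm:rough}\\
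All of $X$ & 4096 & one prescribed & 8193 & \ref{thm:main}\\
\hline
\end{tabular}
\end{table}

In the first, second, and fourth rows, Theorem~\ref{thm:main}(b) shows that no smaller $m$ works for generic $f$. The third row uses the measurement called Option~(1) in \cite{RDK}. It is not smooth, so their theorem does not cover it. That row reads the estimate $14$ as a bound on box dimension. The fourth row needs no estimate of dimension at all, and it has $m>n$.

Now consider longer prompts. Let each of the last $q$ slots range over a manifold of dimension $\delta\ge1$, and fix the other slots. Condition \eqref{eq:W} reads $(q+i)\delta<(n-q+i)N$ for $1\le i\le q$. Since $\delta\le N$, the case $i=1$ implies the rest, so \eqref{eq:W} is equivalent to
\begin{equation}\label{eq:long}
 (q+1)\,\delta<(n-q+1)\,N.
\end{equation}
With $\delta=28$, prompts of up to $4069$ tokens are generically recoverable, and longer ones are not.

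For $q=n$, condition \eqref{eq:long} becomes $(n+1)\delta<N$. Theorem~2 of \cite{RDC} states that a generic model embeds $T^n$ in its output when $2n\delta<mN$ and $m\le n$. If that statement is read in the model of Definition~\ref{def:model}, and $T$ is allowed to be its whole bounding manifold, then the hypothesis $(n+1)\delta<N$ has to be added. For example, a circle in $\R^3$ with $n=m=2$ satisfies the two stated inequalities. Yet for an open set of $f$ there are points $x\ne x'$ and $u$ on the circle with $f(x,u)=f(x',u)$, and these two prompts have identical responses. The qualitative conclusion of \cite{RDC}, that singularities of $T$ persist in the output, is supported by Theorem~\ref{thm:main}(a) whenever \eqref{eq:long} holds.

\section{Discussion}

Recovery depends on two separate resources. The window must be able to carry the prompt forward, which is condition \eqref{eq:W}, and the observer must collect more than $2d$ independent numbers. A poor measurement can be compensated by a longer response. A failure of \eqref{eq:W} cannot be compensated at all.

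Some limits should be kept in view. As in \cite{RDK}, the latent output is fed back into the window, and the sampling of discrete tokens is not modeled. We give no bound on the sensitivity of the recovery to noise. Theorem~\ref{thm:main}(b) excludes generic recovery, though particular functions $f$ may still succeed. Theorem~\ref{thm:weights} does not certify any one set of trained weights. Its proof also makes no use of attention, and we have not proved that almost every transformer attains the full range \eqref{eq:W}, either for $2d\ge N$ or for several variable slots.

\section*{Appendix: counting transcripts of autoregressive processes}

We write $\dim_H$ for Hausdorff dimension and use the following standard facts \cite[Chs.~2, 3, 7]{Falconer}. Smooth functions do not increase $\dim_H$, and the dimension of a countable union is the supremum of the dimensions. Moreover, $\dim_H(S\times S')\le\dim_HS+e$ if $S'$ is a manifold of dimension $e$ or a compact set of upper box dimension $e$.

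We also use \emph{Hermite interpolation}: polynomials of degree less than $2j$ attain arbitrary values and gradients at $j$ distinct points $x_1,\dots,x_j$ of a Euclidean space. Indeed, an affine function times $\prod_{i'\ne i}|x-x_{i'}|^2$ adjusts the data at $x_i$ alone.

We begin with the examples of measurements.

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
(a) Put $\rho=\min\{\ell,N\}$. The Thom and multijet transversality theorems \cite[Ch.~II, Thms.~4.9 and 4.13]{GG} state that the functions whose jet or multijet extension is transverse to a given submanifold form a residual set. Apply them to the diagonals in the $Y^j$ and to the strata of $1$-jets of constant rank. For a residual set of $g$, we obtain the following for all $j$ and $r$. The tuples of distinct points in $\Delta_j(g)$ form a submanifold of codimension $(j-1)\ell$, and the points where $dg$ has rank $r$ form a submanifold of codimension $(N-r)(\ell-r)$.

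The tuples in $\Delta_k(g)$ with exactly $j$ distinct entries then have codimension at least $(k-j)N+(j-1)\ell\ge(k-1)\rho$. Over the points of rank $r$, the set $\ker dg$ is a vector bundle, and its codimension in $TX$ is $(N-r)(\ell-r)+r\ge(\rho-r)^2+r\ge\rho$.

For (b) and (c) we use a common observation. Suppose that finitely many smooth functions $g_i:X\to\R^\rho$ have critical sets whose union $E$ has codimension at least $\rho$, and that $g$ agrees at each point with one of the $g_i$. Then $g$ satisfies (R1). Indeed, consider the tuples in $\Delta_k(g)$ that have exactly $j$ entries outside the closed set $E$. If $j\ge1$, these entries solve one of finitely many systems $g_{i_1}(x_1)=\dots=g_{i_j}(x_j)$. Each system defines a submanifold of codimension $(j-1)\rho$ in $(X\setminus E)^j$. The remaining entries contribute codimension at least $(k-j)\rho$, which also settles the case $j=0$. Furthermore, each $g_i$ satisfies (R2), since $\ker dg_i$ is a subbundle of codimension $\rho$ away from $E$.

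(b) At a critical point of $g$, take a nonvanishing partial derivative of least positive order. That order is at least two, so there is a multi-index $\beta$ with $\partial^\beta g=0$ and $\nabla\partial^\beta g\ne0$ at the point. Thus the critical set lies in countably many hypersurfaces, and the observation applies.

(c) We have $\nabla\log p_i=e_i-\mu$, where $\mu(x):=\sum_jp_j(x)e_j$. The derivative of $\mu$ is the covariance matrix of the $e_j$ under the weights $p_j(x)$. It is positive definite because the $e_j$ affinely span $\R^N$, so $\mu$ is a local diffeomorphism. Let $I$ be a set of $\ell$ indices. By affine independence, the vectors $e_i-\mu(x)$, $i\in I$, are linearly dependent only if $\mu(x)$ lies in the affine hull of these $e_i$. The critical set of $(p_i)_{i\in I}$ therefore has codimension at least $N-\ell+1\ge\ell$. Apply the observation to all ordered lists of $\ell$ distinct indices.
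\end{proof}

The positive results all rest on one lemma, a form of parametric transversality in the spirit of \cite{SYC}. Call a solution $(\xi,\theta)$ of a smooth system $F(\xi,\theta)=0$ \emph{regular} if $\partial F/\partial\theta$ is surjective there.

\begin{lemma}\label{lem:count}
Let $M$ be a manifold, and let $F$ be a smooth function from an open subset of $M\times\R^p$ to $\R^c$. If $S\subseteq M$ and $\dim_HS<c$, then for almost every $\theta\in\R^p$ there is no regular solution $(\xi,\theta)$ with $\xi\in S$.
\end{lemma}

\begin{proof}
Near a regular solution, the implicit function theorem expresses $c$ coordinates of $\theta$ as smooth functions of $\xi$ and the other $p-c$ coordinates. The nearby solutions with $\xi\in S$ thus have $\theta$ in a smooth image of a subset of $S\times\R^{p-c}$. That image has Hausdorff dimension less than $p$, so it is null. Countably many such neighborhoods cover the regular solutions.
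\end{proof}

Using a countable atlas, we may apply the lemma to equations between points of a manifold. An equation in $X$ counts as $N$ scalar equations, and one in $TX$ counts as $2N$.

\begin{lemma}\label{lem:family}
Let $f\in C^\infty(X^n,X)$ and let $K\subseteq Z$ be compact. There are an open set $\Omega\subseteq X^n$ and a smooth family $f_\theta$, indexed by an open Euclidean ball $\Theta$ about $0$, with the following properties.
\begin{itemize}
\item[(i)] $f_\theta\to f$ in the Whitney topology as $\theta\to0$.
\item[(ii)] Under each $f_\theta$, the windows $w_0,\dots,w_{2m}$ of each prompt in $K$ lie in $\Omega$.
\item[(iii)] If $j\le2m$ and $v_1,\dots,v_j$ are nonzero tangent vectors at distinct points $\omega_1,\dots,\omega_j\in\Omega$, then
\[
 \theta\mapsto(df_\theta(v_i))_i\in(TX)^j\qquad\text{and}\qquad\theta\mapsto(f_\theta(\omega_i))_i\in X^j
\]
are submersions on $\Theta$.
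\end{itemize}
\end{lemma}

\begin{proof}
Embed $X$ in some $\R^Q$, and let $\pi$ be a submersive retraction of a tubular neighborhood onto $X$. Let $\Omega$ be a relatively compact open neighborhood of the compact set of windows $w_0,\dots,w_{2m}$ that $f$ generates from $K$. Let $\chi$ be a compactly supported smooth function on $X^n$ that equals $1$ on $\Omega$. For a polynomial function $\theta:\R^{Qn}\to\R^Q$ of degree less than $4m$, put
\[
 f_\theta:=\pi\circ(f+\chi\theta).
\]
On a small ball of coefficients this is well defined and (ii) holds. Property (i) holds because $f_\theta=f$ outside a fixed compact set. By Hermite interpolation, the affine function $\theta\mapsto(d(f+\theta)(v_i))_i\in(T\R^Q)^j$ is onto. The tangent map of the submersion $\pi$ is a submersion, and so is the projection $TX\to X$. This gives (iii).
\end{proof}

In the next three lemmas we assume \eqref{eq:W}, fix $K$ and this family, and compute responses with $f_\theta$.

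The dependence of a response on $\theta$ is complicated, so we treat the response tokens as unknowns alongside the prompts. We call the list $\xi$ of unknowns a \emph{transcript}. Every window is then a list of entries of $\xi$, and does not involve $\theta$. The true response is singled out by the \emph{consistency equations} $f_\theta(w_{t-1})=y_t$. By Lemma~\ref{lem:family}, a true transcript is a regular solution of any $j\le2m$ of these equations that are taken at distinct windows. By Lemma~\ref{lem:count}, an event is then excluded for almost every $\theta$ if it confines $\xi$ to a fixed set of dimension less than $jN$.

\begin{lemma}\label{lem:return}
For almost every $\theta$, the windows $w_0,\dots,w_{2m}$ of each prompt in $K$ are distinct.
\end{lemma}

\begin{proof}
We have $d_1<N$, either by \eqref{eq:W} or because $Z_1$ is a point. Suppose that $i\le2m$ is the first index for which $w_i=w_j$ with some $j<i$. Take the transcript
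\[
 \xi=(u_1,\dots,u_{n+i}):=(z,y_1,\dots,y_i).
\]
It is a regular solution of $iN$ equations, since $w_0,\dots,w_{i-1}$ are distinct. The equality $w_i=w_j$ says that $u_t=u_{t-(i-j)}$ for $i<t\le n+i$. Hence $\xi$ is obtained by repeating entries of $(u_1,\dots,u_i)\in Z_1\times X^{i-1}$ in a pattern determined by $i$ and $j$. It lies in a set of dimension at most $d_1+(i-1)N<iN$. Apply Lemma~\ref{lem:count} for each $i$ and $j$.
\end{proof}

\begin{lemma}\label{lem:inj}
If $g$ satisfies (R1) and $2d<m\rho$, then $\A_m(f_\theta,g)$ is injective on $K$ for almost every $\theta$.
\end{lemma}

\begin{proof}
Discard the null set of Lemma~\ref{lem:return}, and consider prompts $z\ne z'$ in $K$.

\emph{Step 1: the prompts do not merge.} Suppose that $t\le m$ is the first index with $w_t=w_t'$. We claim that the $2t$ windows $w_i,w_i'$ with $i<t$ are distinct. By Lemma~\ref{lem:return} and the choice of $t$, a coincidence would have the form $w_i=w_j'$ with $i\ne j$. Shifting $t-j$ times would give $w_{i+t-j}=w_t'=w_t$, contrary to Lemma~\ref{lem:return}. So the transcript $(z,z',y_1,y_1',\dots,y_t,y_t')$ is a regular solution of $2tN$ equations.

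Let $k$ be the last slot in which $z$ and $z'$ differ; it is variable. The windows $w_i$ and $w'_i$ still contain the entries from this slot when $i<k$, so $t\ge k$. Comparing the last $k$ entries of $w_t=w_t'$ gives $y_i=y_i'$ for $t-k<i\le t$. The pairs of prompts that agree after slot $k$ form a copy of $Z\times Z_1\times\dots\times Z_k$. The transcript therefore lies in a set of dimension at most
\[
 d+D_k+2tN-kN<2tN.
\]
After discarding a null set for each $t$ and $k$, we have $w_t\ne w_t'$ for all $t\le m$ and all $z\ne z'$ in $K$.

\emph{Step 2: the overlaps form paths.} The two sequences of windows may still meet at different times. Suppose that $w_i=w_j'$ and $w_{i'}=w'_{j'}$, where all indices are less than $m$ and $j\le j'$. Then $w_{i+j'-j}=w'_{j'}=w_{i'}$, and Lemma~\ref{lem:return} gives $i-j=i'-j'$. With Step~1, this shows that there is an integer $s\ne0$ such that $w_i=w_j'$ implies $i=j+s$ for $i,j<m$. (If there is no coincidence, take $s=1$.)

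Form a directed graph on the set $\mathcal{W}:=\{w_t,w_t':0\le t<m\}$, with the $m$ edges $w_t\to w_t'$. By Lemma~\ref{lem:return}, each vertex has at most one outgoing edge and at most one incoming edge. Give $w_t$ the height $t$ and $w_t'$ the height $t+s$. This is well defined, and every edge adds $s$ to the height, so there are no cycles. The graph is thus a disjoint union of paths. If these have $k_1,k_2,\dots$ vertices, then $\sum_i(k_i-1)=m$.

\emph{Step 3: the count.} Fix one of the finitely many patterns of coincidences among the $2m$ windows. Take as transcript $z$, $z'$, and one token $y_\omega=f_\theta(\omega)$ for each vertex $\omega\in\mathcal{W}$. It is a regular solution of $|\mathcal{W}|N$ equations. If the measurements of $z$ and $z'$ agree, then $g(y_\omega)$ is constant along each path, so $(y_\omega)_\omega\in\prod_i\Delta_{k_i}(g)$. By (R1), this product has codimension at least $m\rho$. The transcript lies in a set of dimension at most
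\[
 2d+|\mathcal{W}|N-m\rho<|\mathcal{W}|N,
\]
and Lemma~\ref{lem:count} completes the proof.
\end{proof}

For $v\in T_zZ$, write $\dot w_t$ and $\dot y_t$ for the derivatives of $w_t$ and $y_t$ along $v$. They are tangent vectors based at $w_t$ and $y_t$, and they satisfy the consistency equations $df_\theta(\dot w_{t-1})=\dot y_t$ in $TX$.

\begin{lemma}\label{lem:imm}
If $g$ satisfies (R2) and $2d<m\rho$, then for almost every $\theta$ the derivative of $\A_m(f_\theta,g)|_Z$ is injective at every point of $K$.
\end{lemma}

\begin{proof}
Again discard the null set of Lemma~\ref{lem:return}. Let $z\in K$ and $0\ne v\in T_zZ$. By Lemma~\ref{lem:family}, the transcript $(v,\dot y_1,\dots,\dot y_t)\in TZ\times(TX)^t$ is a regular solution of $2tN$ equations, as long as $t\le m$ and $\dot w_0,\dots,\dot w_{t-1}$ are nonzero.

Suppose that $t\le m$ is the first index with $\dot w_t=0$. Let $k$ be the last slot in which $v$ has a nonzero component; it is variable. As in Step~1 above, $t\ge k$ and $\dot y_i=0$ for $t-k<i\le t$. The vectors in $TZ$ that vanish after slot $k$ form a manifold of dimension $d+D_k$. So the transcript lies in a set of dimension at most $d+D_k+2tN-kN<2tN$, and this event is excluded for almost every $\theta$.

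We may therefore use the transcript with $t=m$. If the derivative of $\A_m(f_\theta,g)$ kills $v$, then every $\dot y_i$ lies in $\ker dg$. By (R2), the transcript lies in a set of dimension at most $2d+2mN-m\rho<2mN$, so this event is excluded as well.
\end{proof}

The converse requires coincidences that cannot be perturbed away. We no longer assume \eqref{eq:W}.

\begin{lemma}\label{lem:obstruction}
Let $k$ be a variable slot. Let $O\subseteq X$ be an open set identified with $\R^N$ by a chart, and let $\pi:\R^N\to\R^r$ be a coordinate projection, where $0\le r\le N$. Suppose that $j\ge1$, that $jr\le d+D_k$, and that $r<N$ or $j\le k$. Then for every $f$ in a nonempty open set, there are prompts $z\ne z'$ in $Z$ that agree after slot $k$ and satisfy
\[
 y_t,y_t'\in O\quad\text{and}\quad\pi(y_t)=\pi(y_t')\qquad\text{for }1\le t\le j.
\]
\end{lemma}

\begin{proof}
Let $P$ be the manifold of pairs of prompts in $Z$ that differ in slot $k$ and agree after it. It has dimension $d+D_k$. Fix $(z,z')\in P$. Choose points $y_t,y_t'\in O$ with $\pi(y_t)=\pi(y_t')$, so that the sets $\{y_t,y_t'\}$ are disjoint from one another and from the entries of $z$ and $z'$. If $r<N$, also arrange that $y_t\ne y_t'$.

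The $2j$ windows $w_t,w_t'$ with $t<j$ formed from these strings are distinct. Windows with different indices have different last entries. Windows with the same index $t\ge1$ have different last entries if $r<N$. In the remaining cases $t<k$, and they differ in the entry from slot $k$.

Next choose linear functions $L_t:T_zZ\to\R^N$ and $L_t':T_{z'}Z\to\R^N$ for $1\le t\le j$. Let $M_tv$ be the last $n$ entries of $(v,L_1v,\dots,L_tv)$, and define $M_t'$ in the same way. We require that
\begin{itemize}
\item[(1)] $M_t$ and $M_t'$ are injective for $0\le t<j$, and
\item[(2)] $(v,v')\mapsto(\pi L_tv-\pi L_t'v')_{t\le j}$ maps $T_{(z,z')}P$ onto $\R^{jr}$.
\end{itemize}
Each of these rank conditions can be met separately. For (1), put $i=\min\{t,n\}$. We need $(L_{t-i+1},\dots,L_t)$ to be injective on the vectors that vanish after slot $i$, and these form a space of dimension at most $iN$. For (2), every linear function $T_{(z,z')}P\to\R^{jr}$ has the stated form, and $jr\le\dim P$. Each condition thus fails only on a proper algebraic subset of the choices, so all can be met together.

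Because the windows are distinct and (1) holds, bump functions give a smooth $f:X^n\to O$ with
\[
 f(w_{t-1})=y_t\quad\text{and}\quad d_{w_{t-1}}f\circ M_{t-1}=L_t\qquad(1\le t\le j),
\]
and likewise for the primed data. By induction, the chosen points are the response tokens of $z$ and $z'$, and their derivatives with respect to the prompt are $L_t$ and $L_t'$. By (2), the function $(\pi(y_t)-\pi(y_t'))_{t\le j}$, defined near $(z,z')$ in $P$, vanishes at $(z,z')$ and is a submersion there. Such a zero persists under $C^1$-small changes of $f$.
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Exhaust the pairs of distinct points of $Z$ by compact sets $P_1,P_2,\dots$, and the nonzero vectors in $TZ$ by compact sets $E_1,E_2,\dots$. Call $(f,g)$ \emph{$i$-good} if $\A_m(f,g)$ separates each pair in $P_i$ and its derivative kills no vector in $E_i$. By compactness, this is an open condition on $f$, and also on $g$.

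Given any $f$, apply Lemma~\ref{lem:family} with a compact $K$ that contains all the prompts occurring in $P_i$ and $E_i$. By Lemmas~\ref{lem:inj} and~\ref{lem:imm}, the pair $(f_\theta,g)$ is $i$-good for almost every $\theta$, and so for arbitrarily small $\theta$. The set of $f$ for which $(f,g)$ is $i$-good is therefore open and dense. The intersection over $i$ is the required residual set.

(b) Suppose that \eqref{eq:W} fails at slot $k$. Apply Lemma~\ref{lem:obstruction} with $r=N$ and $j=k$. The resulting prompts have the same first $k$ response tokens, and $w_k=w_k'$. Hence all their response tokens agree, whatever $g$ and $m$ may be.

Suppose instead that \eqref{eq:W} holds and $2d\ge mr$. Let $k$ be the last variable slot, so that $d+D_k=2d$. The rank of $dg$ is constant near a point where it equals its maximum $r$. By the constant rank theorem, there is a chart $O\cong\R^N$ on which $g$ depends only on the first $r$ coordinates. If $r=N$, then $mN\le2d<kN$, so $m\le k$. In all cases Lemma~\ref{lem:obstruction} applies with $j=m$, and it gives two prompts with the same measurements.
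\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
Proposition~\ref{prop:examples}(a) and Theorem~\ref{thm:main}(a) show that (i) implies (ii). The converse follows from Theorem~\ref{thm:main}(b), because $r\le\min\{\ell,N\}$ and residual sets are dense.

To reverse the order, note that the compact-open $C^\infty$ topology is second countable and is coarser than the Whitney topology. So there is a countable set $G$ of functions of resolution $\min\{\ell,N\}$ that is dense in it. Let $f$ belong to the intersection of the residual sets given by Theorem~\ref{thm:main}(a) for the members of $G$. It suffices to show, for each $i$, that the open set of $g$ for which $(f,g)$ is $i$-good is dense.

Being $i$-good depends only on the germ of $g$ along a compact set of response tokens. Let $\chi$ be a compactly supported smooth function equal to $1$ near that set. Embed $Y$ in a Euclidean space, with tubular retraction $\pi_Y$. Given $g$, choose $g_j\in G$ converging to $g$ in the compact-open topology. For large $j$, the functions $\pi_Y\circ(g+\chi(g_j-g))$ are defined and form $i$-good pairs with $f$. They converge to $g$ in the Whitney topology.
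\end{proof}

For a transformer family, the matrix $C$ takes the place of the polynomials in Lemma~\ref{lem:family}. It interpolates only while the vectors of neuron activations are linearly independent, so we must also count the ways in which this independence can fail.

\begin{lemma}\label{lem:neuron}
Let $x_1,\dots,x_k\in\R^N$ be distinct and nonzero, and consider the functional
\[
 \lambda(p):=\sum_{i=1}^k\bigl(c_i\,p(x_i)+v_i\cdot\nabla p(x_i)\bigr).
\]
Assume either that no two of the $x_i$ sum to zero, or that $x_1,x_2$ are the only two that do and all $v_i=0$. If $\phi$ is a neuron and $\lambda(\phi(\alpha,\cdot))=0$ for all $\alpha$, then all $c_i$ and $v_i$ vanish.
\end{lemma}

\begin{proof}
Recall that the powers $(a\cdot x)^j$ span the homogeneous polynomials of degree $j$. For a plain neuron, apply $\lambda$ to $s(\tau a\cdot x+b)$ and differentiate $j$ times at $\tau=0$. This gives $s^{(j)}(b)\,\lambda((a\cdot x)^j)=0$. No derivative of $s$ vanishes identically, so $\lambda$ kills all polynomials, and Hermite interpolation finishes the argument.

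For a gated neuron, the same computation with $s(\tau a\cdot x)(a\cdot x)$ gives $s^{(j)}(0)\,\lambda((a\cdot x)^{j+1})=0$. We have $s(t)=\frac t2+\frac t2\tanh\frac t2$, and all Taylor coefficients of $\tanh$ of odd order are nonzero. So $s^{(j)}(0)\ne0$ for $j=1,2,4,6,\dots$. Hence $\lambda$ kills $|x|^2$, and it kills $|x|^2(p(x)-p(-x))$ for every polynomial $p$.

Suppose that $-x_i$ is not among the points. Choose $p$ with arbitrary value and gradient at $x_i$, and with zero value and gradient at the other points of $\{\pm x_1,\dots,\pm x_k\}$. This shows that $c_i=0$ and $v_i=0$. It remains to treat $x_2=-x_1$. Then the test functions $|x|^2(x_1\cdot x)$ and $|x|^2$ give $c_1-c_2=0$ and $c_1+c_2=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
Additional measurements do no harm, so we may take $m=\lfloor2d/\rho\rfloor+1\le2d+1$. Then $W\ge2m$ and $W-m>2d$. Identify each prompt with its last entry in $Z_n$.

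A failure is either a pair $z\ne z'$ with equal measurements, or a nonzero $v\in T_zZ_n$ that is killed by the derivative. We treat both at once. Define vectors $\eta_{-1},\eta_0,\eta_1,\dots,\eta_{2m}\in\R^N$ to be
\[
 z,z',y_1,y_1',\dots,y_m,y_m'\qquad\text{or}\qquad z,v,y_1,\dot y_1,\dots,y_m,\dot y_m,
\]
respectively, where tangent vectors are now identified with vectors in $\R^N$. For $0\le t<m$, define linear operations on smooth vector-valued functions $h$ on $X^n$ by
\[
 \lambda_{2t+1}(h):=h(w_t),\qquad \lambda_{2t+2}(h):=h(w_t')\quad\text{or}\quad d_{w_t}h(\dot w_t),
\]
respectively. The operation $\lambda_i$ is determined by $\eta_{-1},\dots,\eta_{i-2}$, and $\lambda_i(h_0)=\eta_{i-2}$. The consistency equations become
\begin{equation}\label{eq:consistency}
 \eta_i=\lambda_i(h_J)+C\,\Phi_i,\qquad\text{where }\Phi_i:=\lambda_i(\Phi\circ\nu\circ h_J)\in\R^W.
\end{equation}

Let $k\in\{0,\dots,2m\}$ be the largest index such that $\Phi_1,\dots,\Phi_k$ are linearly independent. Take the transcript $\xi=(\eta_{-1},\dots,\eta_k)$. With $\xi$ held fixed, neither $\lambda_i(h_J)$ nor $\Phi_i$ involves $C$. So the $kN$ equations \eqref{eq:consistency} with $i\le k$ have surjective derivative with respect to $C$. If we append equations that do not involve $C$ and have surjective derivative with respect to other weights, then the Jacobian matrix is block triangular, and the solution remains regular.

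Each pair $(\eta_{2t-1},\eta_{2t})$ with $t\ge1$ lies in $\Delta_2(g)$ or in $\ker dg$, respectively. By (R1) or (R2), the transcript lies in a fixed set of dimension at most
\begin{equation}\label{eq:dimension}
 2d+kN-\lfloor k/2\rfloor\rho.
\end{equation}
If $k=2m$, this is less than $kN$, and Lemma~\ref{lem:count} applies.

Suppose that $k<2m$. The transcript determines $\lambda_1,\dots,\lambda_{k+1}$. Let $\Lambda$ be the finite list consisting of these operations and of the combinations $\lambda_i\pm\lambda_{i'}$ in which $i'<i\le k+1$ and both terms are point evaluations. We omit $\lambda_2+\lambda_1$ from the list. There are three cases.

\emph{Case 1: $\lambda(h_0)=0$ for some $\lambda\in\Lambda$.} Let $i$ be the largest index occurring in $\lambda$. If $i\le2$, then $\lambda(h_0)$ is one of $z$, $z'$, $v$, and $z'-z$, all of which are nonzero. So $1\le i-2\le k$, and $\eta_{i-2}$ is zero or is an earlier entry of $\xi$ up to sign. The transcript lies in a set of dimension at most $2d+(k-1)N<kN$, and Lemma~\ref{lem:count} applies.

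\emph{Case 2: $\lambda(h_0)\ne0$ and $\lambda(h_J)=0$ for some $\lambda\in\Lambda$.} Choose $j$ with $\lambda(h_{j-1})\ne0$ and $\lambda(h_j)=0$. Then
\[
 \lambda(h_{j-1})+B_j\,\lambda(\psi_j)=0,
\]
and consequently $\lambda(\psi_j)\ne0$. With $\xi$ fixed, $\lambda(h_{j-1})$ and $\lambda(\psi_j)$ involve neither $B_j$ nor $C$. These $N$ equations therefore have surjective derivative with respect to $B_j$, and we append them. The total $kN+N$ exceeds \eqref{eq:dimension} because $2d<N$, and Lemma~\ref{lem:count} applies.

\emph{Case 3: $\lambda(h_J)\ne0$ for all $\lambda\in\Lambda$.} Recall that $\nu$ is odd and is a diffeomorphism onto its image. So $\nu\circ h_J$ carries the point evaluations among $\lambda_1,\dots,\lambda_{k+1}$ to evaluations at distinct nonzero points. No two of these points sum to zero, except possibly the first two when the failure is a pair. When the failure is a tangent vector, the other $\lambda_i$ are carried to derivatives in nonzero directions, at most one at each of these points. By Lemma~\ref{lem:neuron}, the real analytic functions
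\[
 \varphi_i(\alpha):=\lambda_i\bigl(\phi(\alpha,\cdot)\circ\nu\circ h_J\bigr),\qquad1\le i\le k+1,
\]
are linearly independent. The $q$-th coordinate of $\Phi_i$ is $\varphi_i(\alpha_q)$.

By the choice of $k$, we have $\Phi_{k+1}=\sum_{i\le k}c_i\Phi_i$. Choose a set $I$ of $k$ coordinates on which $\Phi_1,\dots,\Phi_k$ form an invertible matrix. On the open set where this matrix is invertible, Cramer's rule defines the $c_i$ as smooth functions of $\xi$, the $B_j$, and the $\alpha_q$ with $q\in I$. Put
\[
 R:=\varphi_{k+1}-\sum_{i\le k}c_i\varphi_i.
\]
At the failure under consideration, $R$ is a nonzero analytic function of $\alpha$ that vanishes at every $\alpha_q$. For each $q\notin I$, there is thus a multi-index $\beta_q$ with
\[
 \partial^{\beta_q}R(\alpha_q)=0\qquad\text{and}\qquad\nabla\partial^{\beta_q}R(\alpha_q)\ne0.
\]
Append the $W-k$ equations $\partial^{\beta_q}R(\alpha_q)=0$. They are smooth in $(\xi,\theta)$ and do not involve $C$. Of the neuron weights with indices outside $I$, equation $q$ involves only $\alpha_q$, so the derivative with respect to those weights is surjective. The total $kN+W-k$ exceeds \eqref{eq:dimension}, since
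\[
 W-k+\lfloor k/2\rfloor\rho\ \ge\ W-\lceil k/2\rceil\ \ge\ W-m\ >\ 2d.
\]
So Lemma~\ref{lem:count} applies once more.

There are only countably many choices of the type of failure and of $k$, the position of $\lambda$ in the list, $j$, $I$, and the $\beta_q$. Every $\theta$ that admits a failure therefore lies in a countable union of null sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
Lemmas~\ref{lem:family}, \ref{lem:return}, and~\ref{lem:inj}, and the treatment of pairs in the proof of Theorem~\ref{thm:weights}, take place in powers of the ambient manifold $X$. They use the sets $Z_k$ only through bounds on the Hausdorff dimension of their products with one another and with manifolds. These bounds remain valid for upper box dimensions. They use $g$ only through (R1), since $g$ occurs in none of the equations that are differentiated. They do not require $d$ to be an integer.

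Separation of a compact set of pairs is still an open condition on $f$ when $g$ is continuous. We therefore obtain injectivity for a residual set of $f$, or for almost every $\theta$, exactly as before. A continuous injection of the compact space $Z$ into $Y^m$ is a homeomorphism onto its image.
\end{proof}

\end{document}
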